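\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\id}{\mathrm{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\filt}{\mathcal{F}}
\newcommand{\ths}{\theta^{\star}}
\newcommand{\tth}{\tilde{\theta}}
\newcommand{\tmu}{\tilde{\mu}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\CREG}{\mathrm{CRegret}}
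\newcommand{\VITS}{\texttt{VITS}}
\newcommand{\VITSI}{\texttt{VITS-I}}

\title{A short proof of the regret bound for\\ Variational Inference Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the $\tilde{\mathcal O}(d^{3/2}\sqrt T)$ regret bound of Clavier, Huix and Durmus for Variational Inference Thompson Sampling (\VITS) in linear contextual bandits. Comparing the played feature vector with its own conditional mean reduces the regret of a round to one use of Markov's inequality. The variational updates are then controlled by a scalar recursion, with no need to prove that they converge. The original theorem is stated for every failure probability $\delta$, at a temperature that does not depend on $\delta$, and we show that in this form it is false for extremely small $\delta$. We prove it with the original hyperparameters on a range that contains every $\delta\ge(3T^3)^{-d}$ and is essentially optimal for $d=1$. We prove it for all smaller $\delta$ once the temperature is adapted to $\delta$.
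\end{abstract}

\section{Introduction}

In a contextual bandit problem, an agent repeatedly observes a context, selects an arm and collects a noisy reward. Thompson Sampling (TS) selects the arm that is best for a parameter drawn from the current posterior. When this posterior is hard to sample from, it must be approximated. The algorithm \VITSI{} of \citet{CHD} maintains a Gaussian approximation, which it refreshes at each round by stochastic gradient steps derived from those of \citet{Lambert}.

The main theorem of \citet[Theorem 3.5]{CHD} concerns linear rewards in dimension $d$ over $T$ rounds, with noise level $R$ and regularization $\lambda$. It asserts that, with probability at least $1-\delta$,
\begin{equation}\label{eq:target}
\CREG\le \frac{CR^2d\sqrt{dT}\,\log(3T^3)}{\lambda^2}\,\log\Big(\frac{1+T/(\lambda d)}{\delta}\Big),
\end{equation}
where $C$ is an absolute constant. The proof adapts the saturated-arm argument of \citet{AG}. It goes through fifteen lemmas, ten of which study the variational iterates.

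Our \textbf{first contribution} is a proof of \eqref{eq:target} from three short lemmas. The main one (Lemma~\ref{lem:round}) concerns an agent who draws $\theta$ from any law with mean $m$ and plays the feature vector $\phi$ that is best for $\theta$. If every closed half-space containing the true parameter has probability at least $p$, then
\[
\E[\text{regret of the round}]\le p^{-1}\,\E[\phi^\top(\theta-m)].
\]
To see this, one applies Markov's inequality to the nonnegative variable $(\phi-\E\phi)^\top\theta$. As a result, we need to know little about the variational sample: its mean, a lower bound on its covariance and an upper bound on one trace. The proof also improves \eqref{eq:target} slightly, and it allows a number of gradient steps that is linear, rather than quadratic, in the condition number.

Our \textbf{second contribution} is to correct the range of $\delta$. The bound \eqref{eq:target} was claimed for all $\delta\in(0,1)$ with hyperparameters that do not depend on $\delta$. For $d=1$, we show that it holds down to $\delta=T^{-c\log\log T}$ and fails at $\delta=T^{-c'\log\log T}$, for two absolute constants $c<c'$. Some condition linking $\delta$ to the hyperparameters, such as the one in Theorem~\ref{thm:main}, is therefore necessary.

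\paragraph{Related work.}
We know of no proof of \eqref{eq:target} for \VITSI{} besides the original one. We take from it the covariance recursion and the resulting lower bound on the covariance, and we prove both again. A similar computation of the law of the iterates was carried out for Langevin TS by \citet{Xu}. \citet{Huang} study linear TS with approximate inference, taking a bound on the inference error as a hypothesis.

For exact sampling, \citet{AL} replaced saturated arms by the convexity of the optimal value $J(\theta)=\max_\phi\phi^\top\theta$; see \citet{JLS} for a general form of this argument. It splits the regret into $J(\ths)-J(\theta)$ and $\phi^\top(\theta-\ths)$, confines $\theta$ to an ellipsoid, and compares with a sample conditioned to be optimistic. \citet{PAJ} bound the first term by the Gaussian Poincar\'e and Cantelli inequalities instead. These are the arguments closest to ours, and we share with them the principle that a constant probability of optimism suffices. We have not found Lemma~\ref{lem:round}, which avoids the split, in the literature. \citet{KLS} obtain a short analysis by changing the algorithm, and they apply the Cauchy--Schwarz inequality in conditional mean as we do. Markov's inequality was used by \citet{Russo}, on a different variable, to turn a probability of optimism into a bound in expectation. The covariance $\E[\phi^\top(\theta-m)]$ is familiar from Bayesian analyses, where it equals the expected regret of exact TS \citep{RVR,HB}. Finally, our counterexample uses a known cause of heavy regret tails, namely an early underestimate of the best arm \citep{FG,SZZ}.

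\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $\norm{x}_M=\sqrt{x^\top Mx}$, and $\preceq$ for the positive semi-definite order. The extreme eigenvalues of a symmetric matrix $M$ are $\lmin(M)$ and $\lmax(M)$. Throughout,
\[
L=\log(3T^3)\ge1,\qquad \Gamma=d\log\Big(1+\frac{T}{\lambda d}\Big)+2\log\frac4\delta\ge2 .
\]

\section{Thompson sampling for linear contextual bandits}

\paragraph{Contextual bandit:}
At round $t\in[T]$, the agent sees a context $x_t$, picks $a_t$ in a finite set $\A(x_t)$, and gets a reward $r_t$ with conditional law $\mathcal R(\cdot|x_t,a_t)$. If $f(x,a)$ is the mean of $\mathcal R(\cdot|x,a)$, the cumulative regret is
\[
\CREG=\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\max_{a\in\A(x_t)}f(x_t,a)-f(x_t,a_t).
\]

\paragraph{Thompson sampling:}
Fix a feature map $\phi$ with values in $\R^d$ and put $\phi_t=\phi(x_t,a_t)$. The agent uses the likelihood $\N(\phi_t^\top\theta,1/\eta)$ and the prior $\N(0,\id/(\eta\lambda))$. Its posterior at round $t$ is $\N(\hmu_t,H_t^{-1})$, where
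\[
V_t=\lambda\id+\sum_{s<t}\phi_s\phi_s^\top,\qquad \hmu_t=V_t^{-1}\sum_{s<t}r_s\phi_s,\qquad H_t=\eta V_t .
\]
The negative log-posterior thus has gradient $H_t(\theta-\hmu_t)$ and Hessian $H_t$.

\paragraph{Presentation of \VITSI:}
The algorithm starts from $\tmu_0\sim\N(0,H_1^{-1})$ and $B_0=H_1^{-1/2}$. Round $t$ uses a step size $h_t>0$, an integer $K_t\ge1$ and independent vectors $\epsilon_{t,k}\sim\N(0,\id)$, as follows.
\begin{itemize}
\item Set $(\tmu_{t,1},B_{t,1})=(\tmu_{t-1},B_{t-1})$.
\item With $\tth_{t,k}=\tmu_{t,k}+B_{t,k}\epsilon_{t,k}$, compute for $1\le k<K_t$
\begin{equation}\label{eq:updates}
\tmu_{t,k+1}=\tmu_{t,k}-h_tH_t(\tth_{t,k}-\hmu_t),\qquad
B_{t,k+1}=(\id-h_tH_t)B_{t,k}+h_t(B_{t,k}^{-1})^\top .
\end{equation}
\item Set $(\tmu_t,B_t,\tth_t)=(\tmu_{t,K_t},B_{t,K_t},\tth_{t,K_t})$ and play $a_t\in\argmax_{a\in\A(x_t)}\phi(x_t,a)^\top\tth_t$.
\end{itemize}
The variational covariance is $B_{t,k}B_{t,k}^\top$, as in the derivation of \citet{CHD}; their pseudo-code writes the two factors in the other order.

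Let $\filt_{t-1}$ be generated by $\tmu_0$, by all variables of the rounds before $t$, including the Gaussian draws, and by $x_t$. We write $\E_t$ and $\prob_t$ for conditioning on $\filt_{t-1}$. Contexts may be chosen adaptively. We only require that $h_t$ and $K_t$ be $\filt_{t-1}$-measurable and that $(\epsilon_{t,k})_{k\ge1}$ be independent of $\filt_{t-1}$.

\section{Main results}
\subsection{Linear bandit}

\begin{assumption}\label{as:noise}
There is $R\ge1$ such that $\log\int e^{\rho(r-f(x,a))}\,\mathcal R(\mathrm dr|x,a)\le R\rho^2$ for all $x$, $a$ and $\rho\in\R$.
\end{assumption}
\begin{assumption}\label{as:linear}
There is $\ths$ with $\norm{\ths}_2\le1$ such that $f(x,a)=\phi(x,a)^\top\ths$ for all $x$ and $a$.
\end{assumption}
\begin{assumption}\label{as:bounded}
All feature vectors satisfy $\norm{\phi(x,a)}_2\le1$.
\end{assumption}

These are the hypotheses of \citet{CHD}, in the form in which their proof uses them.\footnote{Their sub-Gaussian condition is displayed for $\rho>0$ but is applied to both tails. Their well-specification condition is used only through the linearity of the mean. Read literally, it would force Gaussian noise of variance $1/\eta>2R$, contradicting the sub-Gaussian condition. Their assumption on the prior is part of our description of the algorithm.} With $\kappa_t=\lmax(V_t)/\lmin(V_t)$ and $\lambda\in(0,1]$, their hyperparameters are
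\begin{equation}\label{eq:original}
\eta=\frac{4\lambda^2}{81R^2dL},\qquad
h_t=\frac{1}{2\eta\lmin(V_t)(1+2\kappa_t^2)},\qquad
K_t=1+2(1+2\kappa_t^2)\log(2R\kappa_td^2T^2L^2),
\end{equation}
with $K_t$ rounded to an integer. We allow any $\lambda\in(0,1]$, any constant $D\ge dL$ and any hyperparameters such that
\begin{equation}\label{eq:tuning}
\eta=\frac{4\lambda^2}{81R^2D},\qquad h_t\lmax(H_t)\le\frac12,\qquad (K_t-1)\,h_t\lmin(H_t)\ge2\log T .
\end{equation}
The choice \eqref{eq:original} satisfies \eqref{eq:tuning} with $D=dL$; see Section~\ref{sec:hyper}. The following theorem is proved in Appendix~\ref{sec:proof}.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:noise} to~\ref{as:bounded} and \eqref{eq:tuning} hold. There are absolute constants $C_0$ and $C$ with the following property. For every $\delta\in(0,1)$, with probability at least $1-\delta$, \VITSI{} satisfies
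\begin{equation}\label{eq:main}
\CREG\le C_0\,R\,\lambda^{-3/2}\,\delta^{-1/D}\sqrt{dDT\,\Gamma}.
\end{equation}
In particular, \eqref{eq:target} holds with probability at least $1-\delta$ in each of the following cases:
\begin{itemize}
\item[(a)] $D=dL$, as in \eqref{eq:original}, and $\delta\ge(e\sqrt D)^{-D}$. This range contains every $\delta\ge(3T^3)^{-d}$.
\item[(b)] $\delta\in(0,1)$ is arbitrary and $D=\max\{dL,\log(1/\delta)\}$.
\end{itemize}
\end{theorem}

In both cases we in fact obtain \eqref{eq:target} with its right-hand side divided by $R\sqrt{L/\lambda}$. Moreover, \eqref{eq:tuning} permits $h_t=1/(2\lmax(H_t))$ and $K_t=1+\lceil4\kappa_t\log T\rceil$.

In case (b) the sampling variance depends on $\delta$, as it does in \citet{AG}. The next result, proved in Appendix~\ref{sec:lower}, shows that the hyperparameters \eqref{eq:original} cannot serve for all $\delta$. It plays no part in the proof of Theorem~\ref{thm:main}.

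\begin{proposition}\label{prop:lower}
Let $d=\lambda=1$ and $R=2$, and use \eqref{eq:original}. There is an absolute constant $c_1$ such that, for all large $T$, some instance with standard Gaussian noise satisfies Assumptions~\ref{as:noise} to~\ref{as:bounded} and
\[
\prob\big(\CREG\ge L^3\sqrt T/2\big)>e^{-c_1L\log L}.
\]
\end{proposition}

At $\delta=e^{-c_1L\log L}$, the right-hand side of \eqref{eq:target} is $\mathcal O(\sqrt T L^2\log L)$. Hence \eqref{eq:target} fails there for large $T$, whatever the value of $C$. For $d=1$, case (a) covers $\log(1/\delta)\le L+\frac12L\log L$, which is therefore the right range up to a constant factor.

\paragraph{Comparison table.}
The table shows what replaces each part of the original proof. Both proofs quote the confidence ellipsoid for ridge regression and the Azuma--Hoeffding inequality.

\begin{center}\small
\begin{tabular}{p{0.17\textwidth}p{0.39\textwidth}p{0.33\textwidth}}
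\toprule
 & \citet{CHD} & This paper\\
\midrule
Regret of a round & Saturated and unsaturated arms, on a concentration event for the sample & Markov's inequality (Lemma~\ref{lem:round})\\[2pt]
Covariances & Convergence estimates for two matrix sequences & One scalar recursion (Lemma~\ref{lem:sampler})\\[2pt]
Warm start & Expansion over all earlier rounds, with bounds on $\hmu_{t+1}-\hmu_t$ & One-step induction \eqref{eq:track}, with a crude tail bound\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion and perspectives}

The regret bound of \VITSI{} does not require an accurate approximation of the posterior. It is enough that the sample be well centered, spread out in every direction, and of the right total variance. Lemma~\ref{lem:round} makes no Gaussian assumption and may be useful for other approximate samplers. Like the original analysis, ours does not cover nonlinear rewards or the variants of \VITS{} that approximate the inverse or the Hessian.

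\appendix

\section{Proof of the regret bound}\label{sec:proof}
\subsection{Proof of Theorem~\ref{thm:main}}

We prove \eqref{eq:main} here and deduce cases (a) and (b) in Section~\ref{sec:hyper}. The lemmas are in Sections~\ref{sec:lemmas} and~\ref{sec:aux}.

Put $w_t=\norm{\phi_t}_{V_t^{-1}}^2\le1/\lambda$ and $H_0=H_1$. For $1\le t\le T+1$,
\begin{equation}\label{eq:basic}
H_{t-1}\preceq H_t\preceq\Big(1+\frac1\lambda\Big)H_{t-1},\qquad
\prod_{s<t}(1+w_s)=\frac{\det V_t}{\lambda^d}\le\Big(1+\frac T{\lambda d}\Big)^d .
\end{equation}
The first relation follows from $\phi_s\phi_s^\top\preceq\id\preceq V_s/\lambda$. The second follows from the rank-one determinant formula and the AM--GM inequality, since $\tr V_t\le\lambda d+T$.

As $\Delta_t\in[0,2]$, the regret is at most $2T$. If $T<12d\Gamma/\lambda$, then $2T\le7\sqrt{dT\Gamma/\lambda}$ and \eqref{eq:main} holds. We may therefore assume
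\begin{equation}\label{eq:large}
T\ge12\,d\,\Gamma/\lambda\ge24/\lambda .
\end{equation}
By Lemma~\ref{lem:sampler}, given $\filt_{t-1}$, the sample $\tth_t$ has law $\N(m_t,S_t)$, where
\[
m_t=(\id-P_t)\hmu_t+P_t\tmu_{t-1},\qquad S_t\succeq\tfrac12H_t^{-1},\qquad\tr(H_tS_t)\le3d .
\]
Here $P_t$ commutes with $H_t$ and $0\preceq P_t\preceq T^{-2}\id$. Set $m_0=0$ and
\[
u_t=\norm{m_t-\ths}_{H_t},\qquad\zeta_t=\tmu_t-m_t,\qquad b=\sqrt{\Gamma/(4D)} .
\]

\begin{enumerate}
\item \textbf{The mean stays close to $\ths$.}
Apply Lemma~\ref{lem:conf} with $\sigma^2=2R$ and with $\mathcal G_{t-1}$ generated by $\filt_{t-1}$ and $(\epsilon_{t,k})_k$. By \eqref{eq:basic}, with probability at least $1-\delta/4$, for all $t\in[T]$,
\begin{equation}\label{eq:E1}
\norm{\hmu_t-\ths}_{H_t}^2\le\eta\big(\sqrt{2R\Gamma}+1\big)^2\le5\eta R\Gamma\le b^2 .
\end{equation}
By Lemma~\ref{lem:sampler}, or by the initialization when $t=0$, the vector $H_t^{1/2}\zeta_t$ is conditionally a centered Gaussian with mean squared norm at most $3d$. Lemma~\ref{lem:gauss}, a union bound and \eqref{eq:large} show that
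\begin{equation}\label{eq:E2}
\norm{\zeta_t}_{H_t}\le T\qquad\text{for all }0\le t<T,
\end{equation}
except with probability $\sqrt2\,Te^{-T^2/(12d)}\le\sqrt2\,Te^{-T\Gamma}\le\sqrt2\,e^{-\Gamma}\le\delta/4$.

Suppose that \eqref{eq:E1} and \eqref{eq:E2} hold. We have $m_t-\ths=(\id-P_t)(\hmu_t-\ths)+P_t(\tmu_{t-1}-\ths)$, and $H_t\preceq TH_{t-1}$ by \eqref{eq:basic} and \eqref{eq:large}. Hence
\begin{equation}\label{eq:track}
u_t\le b+T^{-2}\norm{\tmu_{t-1}-\ths}_{H_t}\le b+T^{-3/2}(u_{t-1}+T).
\end{equation}
Since $u_0\le1$, $b+1\le T$ and $T\ge4$, induction gives $u_t\le b+1$ for all $t\in[T]$.

\item \textbf{Regret of one round.}
Work on the event $\{u_t\le b+1\}$, which belongs to $\filt_{t-1}$. Let $z=\sqrt2(b+1)$, and let $p$ be the probability that a standard Gaussian exceeds $z$. For every $g\in\R^d$,
\[
g^\top(\ths-m_t)\le u_t\norm g_{H_t^{-1}}\le z\norm g_{S_t},
\qquad\text{so}\qquad \prob_t(g^\top\tth_t\ge g^\top\ths)\ge p .
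\]
Lemma~\ref{lem:round}, applied to the conditional law, and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:round}
p\,\E_t\Delta_t\le\E_t[\phi_t^\top(\tth_t-m_t)]
\le\sqrt{\tr(H_tS_t)\,\E_t\norm{\phi_t}_{H_t^{-1}}^2}
\le\sqrt{3d\,\E_tw_t/\eta}.
\end{equation}

\item \textbf{Conclusion.}
By Lemmas~\ref{lem:potential} and~\ref{lem:azuma}, each of the inequalities
\[
\sum_{t=1}^T\E_tw_t\le\frac{2\Gamma}\lambda,\qquad\sum_{t=1}^T(\Delta_t-\E_t\Delta_t)\le\sqrt{T\Gamma}
\]
fails with probability at most $\delta/4$. We sum \eqref{eq:round} and apply the Cauchy--Schwarz inequality. With probability at least $1-\delta$,
\[
\CREG\le\sqrt{T\Gamma}+\frac1p\sqrt{\frac{6dT\Gamma}{\eta\lambda}}
=\sqrt{T\Gamma}+\frac{9R}{2p\lambda^{3/2}}\sqrt{6dDT\Gamma}.
\]
It remains to bound $1/p$. By \eqref{eq:large}, $1+T/(\lambda d)\le3T^3$, so $\Gamma\le D+2\log(4/\delta)$ and $2b^2\le2+\log(1/\delta)/D$. Integrating the Gaussian density over $[z,z+1]$ gives
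\[
1/p\le\sqrt{2\pi}\,e^{(z+1)^2/2}\le\sqrt{2\pi}\,e^{2b^2+6}\le\sqrt{2\pi}\,e^8\,\delta^{-1/D}.
\]
This proves \eqref{eq:main}.\qed
\end{enumerate}

\subsection{Hyperparameters and range of $\delta$}\label{sec:hyper}

\paragraph{The original values.}
Under \eqref{eq:original}, $h_t\lmax(H_t)=\kappa_t/(2+4\kappa_t^2)\le1/6$ and
\[
(K_t-1)\,h_t\lmin(H_t)=\log(2R\kappa_td^2T^2L^2)\ge2\log T+\log2 .
\]
Rounding $K_t$ changes the left-hand side by at most $1/6$. Thus \eqref{eq:tuning} holds with $D=dL$.

\paragraph{Cases (a) and (b).}
Let $\Lambda=\log\big((1+T/(\lambda d))/\delta\big)$. If $T<d$, then $\Lambda\ge T/(2d)$, and \eqref{eq:target} follows from $\CREG\le2T$ as soon as $C\ge4$.

If $T\ge d$, then $\Lambda\ge\log2$ and $\Gamma\le6d\Lambda$. We claim that in both cases
\[
\delta^{-1/D}\sqrt D\le e\sqrt{2dL\Lambda}.
\]
When $\log(1/\delta)\le dL$, we have $D=dL$ and the left-hand side is at most $e\sqrt{dL}$. Otherwise $dL<\log(1/\delta)\le\Lambda$, and the left-hand side is at most $e\,dL$ in case (a) and at most $e\sqrt\Lambda$ in case (b). This proves the claim. Substituting in \eqref{eq:main} gives
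\[
\CREG\le\sqrt{12}\,e\,C_0\,R\lambda^{-3/2}\,d\sqrt{dTL}\;\Lambda,
\]
which implies \eqref{eq:target} because $R\sqrt{L/\lambda}\ge1$.\qed

\subsection{Main lemmas}\label{sec:lemmas}

\begin{lemma}[Regret of one round]\label{lem:round}
Let $\Phi\subset\R^d$ be finite, and let $\phi^\star$ maximize $\psi^\top\ths$ over $\psi\in\Phi$. Let $\theta$ be a random vector with mean $m$, and let $\phi$ maximize $\psi^\top\theta$ over $\psi\in\Phi$. If $\prob(g^\top\theta\ge g^\top\ths)\ge p$ for every $g\in\R^d$, then
\[
p\,\E[(\phi^\star-\phi)^\top\ths]\le\E[\phi^\top(\theta-m)].
\]
\end{lemma}

\begin{proof}
Let $\bar\phi=\E\phi$, $g=\phi^\star-\bar\phi$ and $Y=(\phi-\bar\phi)^\top\theta$. Both $\bar\phi$ and $\phi^\star$ lie in the convex hull of $\Phi$, so the choice of $\phi$ gives $Y\ge0$ and $Y\ge g^\top\theta$. The expected regret is $g^\top\ths\ge0$. By Markov's inequality,
\[
p\,g^\top\ths\le\prob(Y\ge g^\top\ths)\,g^\top\ths\le\E Y=\E[\phi^\top\theta]-\bar\phi^\top m=\E[\phi^\top(\theta-m)].\qedhere
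\]
\end{proof}

\begin{lemma}[Law of the variational sample]\label{lem:sampler}
Assume \eqref{eq:tuning} and $T\ge3/\lambda$. For $t\in[T]$, let $P_t=(\id-h_tH_t)^{K_t-1}$. Then $0\preceq P_t\preceq T^{-2}\id$. Given $\filt_{t-1}$, the vectors $\tmu_t$ and $\tth_t$ are Gaussian with the same mean $m_t=(\id-P_t)\hmu_t+P_t\tmu_{t-1}$. Their respective covariances $W_t$ and $S_t$ satisfy
\[
S_t\succeq\tfrac12H_t^{-1},\qquad\tr(H_tW_t)\le\tr(H_tS_t)\le3d .
\]
\end{lemma}

\begin{proof}
Condition on $\filt_{t-1}$. Write $H,h,K$ for $H_t,h_t,K_t$, and put $A=\id-hH$. By \eqref{eq:tuning}, every eigenvalue $\rho$ of $hH$ satisfies $0<\rho\le1/2$ and $(1-\rho)^{K-1}\le T^{-2}$. This gives the bounds on $P_t$. By \eqref{eq:updates}, the matrices $B_{t,k}$ are $\filt_{t-1}$-measurable and
\[
\tmu_{t,k+1}-\hmu_t=A(\tmu_{t,k}-\hmu_t)-hHB_{t,k}\epsilon_{t,k}.
\]
This gives Gaussianity and the formula for $m_t$.

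Let $\Sigma_{t,k}=B_{t,k}B_{t,k}^\top$, and let $W_{t,k}$ and $S_{t,k}=W_{t,k}+\Sigma_{t,k}$ be the covariances of $\tmu_{t,k}$ and $\tth_{t,k}$. Then $W_{t,1}=0$ and
\[
W_{t,k+1}=AW_{t,k}A+h^2H\Sigma_{t,k}H,\qquad
\Sigma_{t,k+1}=A\Sigma_{t,k}A+2hA+h^2\Sigma_{t,k}^{-1}.
\]
In particular, every $B_{t,k}$ is invertible. We argue by induction on $t$, with the hypothesis
\begin{equation}\label{eq:hyp}
\Sigma_{t,1}\succeq\tfrac12H_t^{-1},\qquad\tr(H_t\Sigma_{t,1})\le3dT .
\end{equation}
It holds for $t=1$ because $\Sigma_{1,1}=H_1^{-1}$.

\emph{Lower bound.} If $\Sigma_{t,k}\succeq\frac12H^{-1}$, then, since $2A\succeq\id$,
\[
\Sigma_{t,k+1}\succeq\tfrac12AH^{-1}A+h\id=\tfrac12H^{-1}+\tfrac12h^2H .
\]
Hence $S_{t,k}\succeq\Sigma_{t,k}\succeq\frac12H^{-1}$ for all $k$.

\emph{Upper bound.} The lower bound gives $2hA+h^2\Sigma_{t,k}^{-1}\preceq2h\id$. Adding the two recursions, we get
\[
S_{t,k+1}\preceq AS_{t,k}A+h^2HS_{t,k}H+2h\id .
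\]
Let $v$ be a unit vector with $hHv=\rho v$, and let $s_k=v^\top HS_{t,k}v=(\rho/h)\,v^\top S_{t,k}v$. As $\rho\le1/2$,
\[
s_{k+1}\le\big((1-\rho)^2+\rho^2\big)s_k+2\rho\le(1-\rho)s_k+2\rho ,
\]
so $s_K\le2+T^{-2}s_1$. Summing over an orthonormal eigenbasis of $H$ gives $\tr(H_tS_t)\le2d+3d/T\le3d$.

Finally, $\Sigma_{t+1,1}=\Sigma_{t,K}$ lies between $\frac12H_t^{-1}$ and $S_t$, and $H_t\preceq H_{t+1}\preceq TH_t$ by \eqref{eq:basic}. This gives \eqref{eq:hyp} at round $t+1$.
\end{proof}

\begin{lemma}[Conditional elliptical potential]\label{lem:potential}
With probability at least $1-\delta/4$, $\sum_{t=1}^T\E_tw_t\le2\Gamma/\lambda$.
\end{lemma}

\begin{proof}
We combine the determinant argument of \citet{APS} with Chernoff's method. Since $1+w_t\le2/\lambda$,
\[
\E_t\frac1{1+w_t}=1-\E_t\frac{w_t}{1+w_t}\le\exp\Big(-\frac\lambda2\E_tw_t\Big).
\]
Hence $\prod_{t\le T}\big(e^{\lambda\E_tw_t/2}/(1+w_t)\big)$ has expectation at most one. It is therefore at most $4/\delta$ with probability at least $1-\delta/4$. Take logarithms and use \eqref{eq:basic}.
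\end{proof}

\subsection{Auxiliary lemmas}\label{sec:aux}

The following three facts are standard.

\begin{lemma}[{\citealp[Theorem 2]{APS}}]\label{lem:conf}
Let $(\mathcal G_t)$ be a filtration and let $\norm{\ths}_2\le1$. Suppose that $\phi_t$ is $\mathcal G_{t-1}$-measurable, that $\xi_t=r_t-\phi_t^\top\ths$ is $\mathcal G_t$-measurable, and that $\E[e^{\rho\xi_t}|\mathcal G_{t-1}]\le e^{\sigma^2\rho^2/2}$ for all $\rho\in\R$. Then, for any $\delta'\in(0,1)$, with probability at least $1-\delta'$, for all $t\ge1$,
\[
\norm{\hmu_t-\ths}_{V_t}\le\sigma\sqrt{\log(\det V_t/\lambda^d)+2\log(1/\delta')}+\sqrt\lambda .
\]
\end{lemma}

\begin{lemma}[Azuma--Hoeffding]\label{lem:azuma}
Suppose that each $\Delta_t\in[0,2]$ is $\filt_t$-measurable. For any $\delta'\in(0,1)$, with probability at least $1-\delta'$, $\sum_{t\le T}(\Delta_t-\E_t\Delta_t)\le\sqrt{2T\log(1/\delta')}$.
\end{lemma}

\begin{lemma}[Gaussian tail]\label{lem:gauss}
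If $X$ is a centered Gaussian vector with $\E\norm X_2^2\le\nu$, then $\prob(\norm X_2>x)\le\sqrt2\,e^{-x^2/(4\nu)}$ for all $x\ge0$.
\end{lemma}

\begin{proof}
Let $\nu_i$ be the eigenvalues of the covariance of $X$. Since $1-y\ge4^{-y}$ on $[0,1/2]$, we have $\E e^{\norm X_2^2/(4\nu)}=\prod_i(1-\nu_i/(2\nu))^{-1/2}\le\sqrt2$. Apply Markov's inequality.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{sec:lower}

\paragraph{The instance.}
Let $\ths=1$ and $\alpha=L^3/\sqrt T$, with $T$ large enough that $\alpha\le1$. Round $1$ offers a single arm, with feature $1$. Every later round offers two arms, with features $0$ and $\alpha$. Write the first reward as $1+\xi_0$ and the reward of the $i$-th pull of $\alpha$ as $\alpha+\xi_i$. Here $\xi=(\xi_i)_{i\ge0}$ is an i.i.d.\ standard Gaussian sequence, independent of the Gaussian draws of the algorithm. Pulls of the arm $0$ change neither $V_t$ nor $\hmu_t$.

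\paragraph{The noise of the algorithm.}
We have $\eta=1/(81L)$ and $\kappa_t=1$, so $P_t$ equals a deterministic constant $q\le T^{-2}$. By independence, Lemma~\ref{lem:sampler} remains valid conditionally on $\xi$. Unrolling its formula for $m_t$, with $\zeta_s=\tmu_s-m_s$ and $\zeta_0=\tmu_0$, gives
\[
\tth_t=(1-q)\sum_{s=1}^tq^{t-s}\hmu_s+Z_t,\qquad Z_t=\sum_{s=0}^{t-1}q^{t-s}\zeta_s+(\tth_t-m_t).
\]
Each of $\zeta_0,\dots,\zeta_{t-1},\tth_t-m_t$ is a centered Gaussian given its past and $\xi$, with variance at most $3/\eta$. Since $3/(1-q^2)\le4$, we get $\E[e^{\rho Z_t}|\xi]\le e^{2\rho^2/\eta}$ for all $\rho$. For $y=\sqrt{8\log(2L^6)/\eta}$, it follows that
\[
\prob(Z_t\ge y\,|\,\xi)\le e^{-\eta y^2/8}=1/(2L^6).
\]
Let $M=\#\{t\in[T]:Z_t\ge y\}$. As $T/L^6=\alpha^{-2}$, Markov's inequality gives $\prob(M\le\alpha^{-2}\,|\,\xi)\ge1/2$.

\paragraph{The bad event.}
Define
\[
\mathsf E=\{\xi_0\le-6y-4\}\cap\Big\{\max_{n\le\alpha^{-2}}\alpha\sum_{i=1}^n\xi_i\le2\Big\}\cap\{M\le\alpha^{-2}\}.
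\]
The second event is independent of the first, and it has probability at least $3/4$ by Kolmogorov's maximal inequality. Since $y^2=\mathcal O(L\log L)$, there is an absolute constant $c_1$ such that, for large $T$,
\[
\prob(\mathsf E)\ge\tfrac38\,\prob(\xi_0\le-6y-4)>e^{-c_1L\log L}.
\]

Work on $\mathsf E$, and let $n_s$ be the number of pulls of $\alpha$ before round $s$. Suppose that $t\ge2$ and $n_t\le\alpha^{-2}$. Then $\hmu_1=0$ and, for $2\le s\le t$,
\[
\hmu_s=\frac{1+\xi_0+n_s\alpha^2+\alpha\sum_{i=1}^{n_s}\xi_i}{2+n_s\alpha^2}\le-2y .
\]
Hence $\tth_t\le Z_t-y$, and $\alpha$ can be pulled at round $t$ only if $Z_t\ge y$. By induction on $t$, every pull of $\alpha$ occurs at one of the $M\le\alpha^{-2}$ rounds where $Z_t\ge y$. Therefore, on $\mathsf E$ and for large $T$,
\[
\CREG\ge\alpha\,(T-1-\alpha^{-2})\ge L^3\sqrt T/2 .
\]
This proves the proposition.\qed

\end{document}
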